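\documentclass[12pt]{article}
\usepackage[letterpaper,hcentering]{geometry}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Nrml}{N}
\DeclareMathOperator{\W}{W}
\newcommand{\dx}[1]{\,\mathrm{d}{#1}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Estimating a multivariate linear relationship}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear relationship fitted to variables that all contain error ought not to depend on their order or units. For two variables with normal true values and independent normal errors, Leonard (2011) obtained a posterior density with these symmetries from a prior scaled by the data. He left open the calculation of its normalization factor in higher dimensions. In the same normal model, I obtain an invariant posterior density for any number of variables and any number of relations. It comes from a family of priors that do not involve the data, and I determine exactly which samples make it proper. For one relation among $m$ variables and a nonsingular sample covariance matrix, the normalization factor reduces to a Student $t$ integral of an explicit positive series over a simplex of dimension $m-1$. For $m=2$ it reduces to three values of the $t$ distribution function. Unless the variables split into independent groups, the corresponding posterior density of the slopes converges in total variation to the density proportional to $\prod_j\abs{\beta_j}^{-1}$ on the Klepper--Leamer set, even when that set is unbounded.
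\end{abstract}

\section{Introduction}\label{introduction}

Many linear relationships involve more than two quantities, none of them observed exactly. The fundamental plane of elliptical galaxies is one example \citep{djorgovski1987}. Others are economic regressions with several mismeasured regressors \citep{klepper1984} and the comparison of several instruments on the same specimens. The error variances are usually unknown. Nothing in these problems singles out an order for the variables or a system of units, and the estimate should not do so either.

Even for two variables this requirement is severe. Among point estimates based on the correlation coefficient and the ratio of standard deviations, it leaves only the geometric mean of the two least squares slopes \citep{samuelson1942}. Moreover, the normal model does not identify the slope \citep{reiersol1950}. \citet{leonard2011} met the requirement with a posterior density. He restricted an inverted Wishart prior to the covariance matrices compatible with a given slope, and showed that its normalization factor carries the information about the slope.

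That solution leaves three questions. First, it treats two variables only, and Leonard posed the problem of finding a practical expression for the normalization factor in higher dimensions. Second, its scale invariance comes from a Cauchy prior on the slope divided by the \emph{sample} ratio of standard deviations, so the prior depends on the data. Third, the density is a sum of two integrals of $t$ densities against $F$ distribution functions, which he evaluated for samples of size four and six.

Higher dimensions bring new difficulties. \citet{klepper1984} showed that the slopes compatible with a covariance matrix form the convex hull of the elementary regressions when these regressions agree in sign, and an unbounded set otherwise. A scale invariant prior must be improper, so neither the posterior nor its large-sample limit is evidently integrable. It also turns out that Leonard's passage to a noninformative limit is unavailable for four or more variables, because the normalization factor becomes infinite before the limit is reached.

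This article answers the three questions. Theorem~\ref{general} gives an invariant posterior density for any number of variables and relations, with a necessary and sufficient condition for it to be proper. For some of the priors, its probability sets have exactly nominal average coverage. For one relation and a nonsingular sample covariance matrix, Theorem~\ref{hyperplane} calculates the normalization factor and shows that just one data-independent prior on the slopes makes Leonard's construction invariant. Theorem~\ref{special} evaluates his bivariate density for every sample size. It also gives an exponentially accurate Student $t$ approximation in any dimension when the regressions agree in sign. Theorem~\ref{limit} describes the large-sample behavior.

Several lines of earlier work are close to this one. Bayesian analyses of the errors-in-variables problem include \citet{lindley1968} and \citet{florens1974}, and \citet{erickson1989} proved that bounded improper priors give proper posteriors in the bivariate case. Invariance alone is not new in several dimensions. In factor analysis, \citet{leung2016} obtain order invariance and \citet{chan2018} obtain order and scale invariance, with posteriors explored by Markov chain simulation. Matrix $t$ priors for factor loadings appear in \citet{heaps2024}. The posterior probability that a point belongs to an identified set, which is how I interpret Leonard's factor, is studied in general by \citet{kline2016} and \citet{florens2021}. The latter simulate it for the bivariate problem.

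\section{Formulation of the problem}\label{problem}

The data are $n\ge2$ independent vectors in $\mathbb{R}^m$,
\begin{equation}\label{model}
y_i=\xi_i+u_i,\qquad \xi_i\sim\Nrml(\mu,AA\T),\qquad u_i\sim\Nrml(0,D),
\end{equation}
with the errors $u_i$ independent of the true values $\xi_i$. Here $D=\diag(d_1,\dotsc,d_m)$ has positive diagonal, and $A$ is $m\times k$ of rank $k$, where $1\le k<m$. The true values satisfy $m-k$ linear relations. They lie in a translate of the column space $L$ of $A$, and $L$ is the parameter of interest. The observations have covariance matrix
\begin{equation}\label{cov}
\Sigma=AA\T+D.
\end{equation}

Let $\nu=n-1$, let $S$ be the sample covariance matrix with divisor $\nu$, and put $\Psi=\nu S$. With $\Delta=\diag(\Psi_{jj}^{1/2})$, the sample correlation matrix is $R=\Delta^{-1}\Psi\Delta^{-1}$ and the standardized subspace is $\tilde L=\Delta^{-1}L$. I write $\abs{\cdot}$ for the absolute determinant, and $\succ$, $\succeq$ for the usual orders on symmetric matrices.

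Let $g$ be the product of a permutation matrix and a nonsingular diagonal matrix. A posterior is \emph{invariant} if, for every such $g$, replacing each $y_i$ by $gy_i$ replaces the posterior distribution of $L$ by that of $gL$.

The case $k=m-1$ is a single relation,
\[
\xi_{im}=\alpha+\beta_1\xi_{i1}+\dotsb+\beta_k\xi_{ik}.
\]
Then $L$ has normal vector $\gamma=(-\beta_1,\dotsc,-\beta_k,1)\T$, which matters only up to a nonzero multiple. I take all $\beta_j\ne0$, which excludes a null set. Since $\Sigma\gamma=D\gamma$, the matrices \eqref{cov} compatible with $\beta$ form the open cone $\mathcal R_\beta$ defined by
\begin{equation}\label{region}
d_j=\frac{(\Sigma\gamma)_j}{\gamma_j}>0\quad(j=1,\dotsc,m),\qquad
\Sigma-D\succeq0,\qquad \rank(\Sigma-D)=k.
\end{equation}
Because $\Sigma-D$ annihilates $\gamma$, the last two conditions say that its leading $k\times k$ block is positive definite. The set $\mathcal F(\Sigma)=\{\beta:\Sigma\in\mathcal R_\beta\}$ is the Klepper--Leamer set with its degenerate cases removed.

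\section{The posterior probability density}\label{posterior}

For a positive integer $\eta$, I assign the prior density
\begin{equation}\label{prior}
p(\mu,A,D)\propto\abs{D}^{\eta/2-1}\abs{\Sigma}^{-(k+\eta)/2}.
\end{equation}
In terms of $Z=D^{-1/2}A$, this is the measure
\begin{equation}\label{priorZ}
\abs{I+Z\T Z}^{-(k+\eta)/2}\dx{Z}\;\abs{D}^{-1}\dx{D}\dx{\mu}.
\end{equation}
Two choices are of special interest. The choice $\eta=2$ extends Leonard's conditional prior. The choice $\eta=m$ is the smallest for which the matrix $t$ kernel of $Z$ in \eqref{priorZ} is integrable. They coincide in the bivariate problem.

Put $N=\nu+k+\eta$. Integrating out $\mu$ leaves the posterior kernel
\begin{equation}\label{kernel}
f(A,D)=\abs{D}^{\eta/2-1}\abs{\Sigma}^{-N/2}\exp[-\tfrac12\tr(\Psi\Sigma^{-1})].
\end{equation}
The substitution $(A,D,\Psi)\to(gA,gDg\T,g\Psi g\T)$ multiplies $f\dx{A}\dx{D}$ by the constant $\abs{g}^{-\nu}$. The posterior is therefore invariant whenever it is proper.

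One special function is needed. When $\nu+\eta\ge m$, let $B$ be a random symmetric $k\times k$ matrix with density proportional to
\begin{equation}\label{beta}
\abs{B}^{(m-k-1)/2}\abs{I-B}^{(N-m-k-1)/2},\qquad 0\prec B\prec I.
\end{equation}
For $M\succeq0$ with $\tr M\le1$, define
\begin{equation}\label{Phi}
\Phi(M)=\E(1-\tr BM)^{-m\nu/2}
=\sum_{i=0}^\infty\frac{(m\nu/2)_i}{i!}\sum_{\kappa\vdash i}\frac{(m/2)_\kappa}{(N/2)_\kappa}C_\kappa(M).
\end{equation}
The inner sum is over partitions of $i$, $C_\kappa$ is the zonal polynomial, and $(a)_\kappa=\prod_j(a-\frac{j-1}{2})_{\kappa_j}$ is a product of rising factorials. The inner sum equals $\E(\tr BM)^i$, so it lies between $0$ and $(\tr M)^i$. When $\tr M<1$, the truncation error is thus at most that of the binomial series for $(1-\tr M)^{-m\nu/2}$. \citet{koev2006} give an algorithm for sums of this kind.

Finally, let $\mathcal S=\{x\in\mathbb{R}^{m-1}:x_j>0,\ \sum_jx_j<1\}$, and for $x\in\mathcal S$ write $X=\diag(x_1,\dotsc,x_{m-1},1-\sum_jx_j)$.

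\begin{theorem}\label{general}
Assume the model \eqref{model} and the prior \eqref{prior}, with $1\le k<m$ and $n\ge2$.

\emph{(a)} The posterior is proper if and only if $\nu+\eta\ge m$ and
\begin{equation}\label{rankcondition}
\nu\,\#\mathcal V<(\nu+\eta)\rank S_{\mathcal V}
\end{equation}
for every nonempty set $\mathcal V$ of variables whose sample covariance matrix $S_{\mathcal V}$ has rank at most $k$. In particular, it is proper whenever $S$ is nonsingular.

\emph{(b)} When proper, the posterior is invariant. Let the columns of $Q$ be an orthonormal basis of $\tilde L$. Relative to the uniform distribution on $k$-dimensional subspaces,
\begin{equation}\label{density}
p(\tilde L\mid y)\propto\int_{\mathcal S}\abs{X}^{(\nu+k)/2-1}\abs{Q\T XQ}^{-m/2}\,\Phi(M_x)\dx{x},
\end{equation}
where $M_x=(Q\T XQ)^{-1/2}Q\T XRXQ\,(Q\T XQ)^{-1/2}$.

\emph{(c)} If $\eta\ge m$, the posterior is almost surely proper. Let $\mathcal C(R)$ be a measurable family of sets to which \eqref{density} gives probability $1-\varepsilon$. For every fixed $\mu$ and $D$, the sampling probability that $\tilde L\in\mathcal C(R)$, averaged over the distribution of $Z$ in \eqref{priorZ}, is exactly $1-\varepsilon$.
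\end{theorem}

Parts (a) and (b) are proved in Appendix~1, and part (c) in Appendix~3. By \eqref{density}, the data enter the posterior of $L$ only through $n$, the correlations, and the ratios of standard deviations.

Now take a single relation and $\eta=2$. Appendix~2 shows that the prior on $(\beta,\Sigma)$ is then proportional to
\begin{equation}\label{priorSigma}
\mathbf 1\{\Sigma\in\mathcal R_\beta\}\,\abs{\Sigma}^{-(m+1)/2}\dx{\Sigma}\;h(\mathrm{d}\beta),
\qquad h(\mathrm{d}\beta)=\prod_{j=1}^k\frac{\mathrm{d}\beta_j}{\abs{\beta_j}}.
\end{equation}
For $m=2$, the factor before $h$ is Leonard's limiting conditional prior. The $m$-variable version of his normalization factor is
\begin{equation}\label{K}
\begin{split}
K(\beta,\nu,\Psi)&=\int_{\mathcal R_\beta}\abs{\Sigma}^{-(\nu+m+1)/2}\exp[-\tfrac12\tr(\Psi\Sigma^{-1})]\dx{\Sigma}\\
&=2^{m\nu/2}\,\Gamma_m(\nu/2)\,\abs{\Psi}^{-\nu/2}J(\beta),
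\end{split}
\end{equation}
where $\Gamma_m$ is the multivariate gamma function. The second line defines $J$ for nonsingular $S$, and for $m=2$ it is exactly Leonard's function $J$. The coefficient of $J$ is the inverted Wishart constant, so
\begin{equation}\label{Jprob}
J(\beta)=\Pr(\Sigma\in\mathcal R_\beta),\qquad \Sigma^{-1}\sim\W_m(\nu,\Psi^{-1}).
\end{equation}

To calculate this probability, put $V_{ij}=\gamma_i\gamma_jS_{ij}/(\gamma\T S\gamma)$, and let $\hat w\in\mathbb{R}^k$ consist of the first $k$ row sums of $V$. For $w\in\mathcal S$ define
\begin{gather*}
V_*=(V_{ij})_{i,j\le k}-\hat w\hat w\T,\qquad V_w=V_*+(w-\hat w)(w-\hat w)\T,\\
Y_w=V_w^{1/2}[\diag(w)-ww\T]^{-1}V_w^{1/2}.
\end{gather*}

\begin{theorem}\label{hyperplane}
Let $k=m-1$ and $\eta=2$, and let $S$ be nonsingular.

\emph{(a)} The normalization factor \eqref{K} is given by
\begin{equation}\label{J}
J(\beta)=\int_{\mathcal S}p_t(w)\,G(Y_w)\dx{w},
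\end{equation}
where $p_t$ is the $k$-variate Student $t$ density
\begin{equation}\label{student}
p_t(w)=\frac{\Gamma(\frac{\nu+1}{2})}{\pi^{k/2}\,\Gamma(\frac{\nu+1-k}{2})}\,\abs{V_*}^{\nu/2}\abs{V_w}^{-(\nu+1)/2},
\end{equation}
and
\begin{equation}\label{G}
G(Y)=\frac{\Gamma(\frac{m\nu}{2})\,\Gamma_k(\frac m2)}{\Gamma(\frac{\nu-k}{2})\,\Gamma_k(\frac{\nu+m+1}{2})}\,
\frac{\abs{Y}^{(\nu+1)/2}}{(1+\tr Y)^{m\nu/2}}\,\Phi\Bigl(\frac{Y}{1+\tr Y}\Bigr)
\end{equation}
lies between $0$ and $1$.

\emph{(b)} The posterior density of the slopes is proper and invariant, and
\begin{equation}\label{slopes}
p(\beta\mid y)\propto\frac{J(\beta)}{\abs{\beta_1\dotsm\beta_k}}.
\end{equation}

\emph{(c)} Replace $h$ in \eqref{priorSigma} by a nonzero measure $h'$ on $(\mathbb{R}\setminus\{0\})^k$ that does not depend on the data. If for some $n>m$ the posterior is proper and invariant for all nonsingular $S$, then $h'$ is a multiple of $h$.
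\end{theorem}

The proof is in Appendices~2 and~3. The dimension of the integral has fallen from $m(m+1)/2$ to $m-1$, and $G$ takes the place of the $F$ distribution function in Leonard's formula. In two important situations $G$ can be dispensed with.

\begin{theorem}\label{special}
Let $k=m-1$, and let $S$ be nonsingular.

\emph{(a)} Let $m=2$, with sample correlation $r$ and $l=(S_{22}/S_{11})^{1/2}$. Put $b=\abs{\beta}/l$, $\rho=r\sign\beta$, and $\mathcal T(z)=P_t(\sqrt\nu\,z/\sqrt{1-r^2};\nu)$, where $P_t$ is the Student $t$ distribution function. For every $n\ge3$,
\begin{equation}\label{closed}
J(\beta)=\mathcal T(b-\rho)+\mathcal T(1/b-\rho)+\mathcal T(\rho)-2.
\end{equation}
For each sign of $\beta$, this function increases strictly on $0<b<1$ and decreases strictly on $b>1$.

\emph{(b)} Let $m\ge2$, and suppose there are signs $s_j=\pm1$ such that
\[
\rho_{ij}=\frac{s_is_j(S^{-1})_{ij}}{[(S^{-1})_{ii}(S^{-1})_{jj}]^{1/2}}>0\qquad(i<j).
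\]
Let $J_t(\beta)=\int_{\mathcal S}p_t(w)\dx{w}$ if the numbers $s_j\gamma_j$ all have the same sign, and let $J_t(\beta)=0$ otherwise. Then
\begin{equation}\label{bound}
\sup_\beta\abs{J(\beta)-J_t(\beta)}\le\tfrac12\sum_{i<j}(1-\rho_{ij}^2)^{\nu/2}.
\end{equation}
\end{theorem}

Appendix~4 contains the proof. The columns of $S^{-1}$ are the normal vectors of the $m$ elementary regressions, so the hypothesis of (b) is the sign condition of \citet{klepper1984}.

It remains to see what happens as the sample grows. Under a proper prior, the posterior in a partially identified model generally approaches the conditional prior on the identified set \citep{moon2012}. Here the prior is improper, and one must show that this conditional prior has finite mass and that no posterior mass escapes.

\begin{theorem}\label{limit}
Fix $m$, $k$ and $\eta$, and suppose that $S\to\Sigma_0\succ0$ as $n\to\infty$.

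\emph{(a)} Suppose $\Sigma_0$ has the form \eqref{cov}. Let $\mathcal I$ be the set of $k$-dimensional subspaces $L$ such that, for some diagonal $D\succeq0$, the matrix $\Sigma_0-D$ is positive semidefinite with range in $L$. For every open $\mathcal O\supset\mathcal I$ there is $c>0$ such that $\Pr(L\notin\mathcal O\mid y)\le e^{-cn}$ for all large $n$.

\emph{(b)} Let $k=m-1$ and $\eta=2$. Suppose the graph joining $i$ to $j$ when $(\Sigma_0)_{ij}\ne0$ is connected. Then $0<h(\mathcal F(\Sigma_0))<\infty$, and \eqref{slopes} converges in total variation to the density
\begin{equation}\label{limitdensity}
\frac{\mathbf 1\{\beta\in\mathcal F(\Sigma_0)\}}{h(\mathcal F(\Sigma_0))\,\abs{\beta_1\dotsm\beta_k}}.
\end{equation}
\end{theorem}

This is proved in Appendix~5. The convergence of $S$ holds almost surely under independent sampling from any distribution with covariance $\Sigma_0$, normal or not.

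\section{Examples and computation}\label{examples}

\subsection{Two variables}

Leonard's posterior density is proportional to $J(\beta)/(l^2+\beta^2)$, so \eqref{closed} evaluates it, up to its constant, at every sample size. Differentiating \eqref{closed} gives
\begin{equation}\label{derivative}
\frac{\partial J}{\partial b}=c\,\frac{1-b^{\nu-1}}{(b^2-2\rho b+1)^{(\nu+1)/2}},
\end{equation}
where $c>0$ depends only on $\nu$ and $r^2$. Also $J\to0$ as $b\to0$. For $n=4$ and $n=6$, integration gives multiples of
\[
\frac{b}{b^2-2\rho b+1}\qquad\text{and}\qquad\frac{b(b^2-\rho b+1)}{(b^2-2\rho b+1)^2},
\]
in agreement with his two special cases. In those cases he found that the density of the angle $\arctan(\beta/l)$ has its relative maxima at $\pm\pi/4$. That density is proportional to $J$, so Theorem~\ref{special}(a) establishes the same for all $n\ge3$.

\subsection{Regressions that agree or disagree in sign}

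With four variables, $n=101$, and all $\rho_{ij}\ge1/2$, the bound \eqref{bound} is at most $3(3/4)^{50}<2\times10^{-6}$. To this accuracy, $J$ is the probability of a tetrahedron under a trivariate $t$ distribution in the orthant of the regressions, and is zero elsewhere. The bound is on the absolute error, so $J_t$ should not replace $J$ in the far tails of \eqref{slopes}.

For a case where the signs disagree, let $\Sigma_0$ be $3\times3$ with diagonal entries 2 and all other entries 1. Normalize $\gamma$ to have sum 1. Then $d_j=1+1/\gamma_j$, and the first two leading minors of $\Sigma_0-D$ are $1-1/\gamma_1$ and $\gamma_3/(\gamma_1\gamma_2)$. Conditions \eqref{region} hold exactly when $\gamma$ is a permutation of
\[
(-u,\,-v,\,1+u+v),\qquad u,v>1.
\]
Ratios such as $u/v$ can take any positive value, so the slopes are unbounded. The posterior nevertheless has a proper limit. It gives probability $1/3$ to each position of the positive coordinate, and within each the density of $(u,v)$ is proportional to $[uv(1+u+v)]^{-1}$.

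\subsection{Coverage probability}

\citet[Section~4.3]{leonard2011} reported from numerical work that his intervals had nominal coverage on average, when $\beta$ and the variance of the true values were fixed and $D$ had density proportional to $\abs{\Sigma}^{-3/2}$. For the bivariate density $p(\beta\mid y)\propto J(\beta)/\abs{\beta}$ this property is exact.

Indeed, for $\beta\ne0$ the substitution $d_j=A_j^2/Z_j^2$ shows that his averaging gives $Z$ the density in \eqref{priorZ}, restricted to one quadrant. Coverage depends on the parameters only through $Z$ (Appendix~3). For sets that respect sign changes of the variables, all quadrants give the same average. Since $\eta=m=2$, Theorem~\ref{general}(c) applies.

\subsection{Method comparison}

If $m$ instruments respond linearly to one quantity, then $k=1$ and $\Phi$ is a Gauss hypergeometric function. With $\eta=m$, the standardized unit direction $q$ of the line has density proportional to
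\[
\int_{\mathcal S}\frac{\abs{X}^{n/2-1}}{(q\T Xq)^{m/2}}\;
{}_2F_1\Bigl(\frac{m\nu}{2},\frac m2;\frac{n+m}{2};\frac{q\T XRXq}{q\T Xq}\Bigr)\dx{x}.
\]
No instrument has to serve as the standard. By Theorem~\ref{general}(c), the density is almost surely proper even with more instruments than specimens.

\subsection{Simulating the posterior}

Posterior expectations under \eqref{slopes} can also be computed from independent draws, with one eigenvalue decomposition per draw and no evaluation of $J$.

\begin{proposition}\label{simulation}
Under the hypotheses of Theorem~\ref{hyperplane}, draw $\Lambda\sim\W_m(\nu,\Psi^{-1})$ and, independently, $x$ uniformly from $\mathcal S$. Let $\lambda_1\ge\dotsb\ge\lambda_m$ be the eigenvalues of $\Lambda\diag(X_{jj}/\Lambda_{jj})$. Let $\gamma$ be an eigenvector for $\lambda_1$, with slopes $\beta$, and put
\[
\omega=\frac{\abs{\Lambda}}{\prod_j\Lambda_{jj}}\;\frac{1}{\lambda_1\prod_{j\ge2}(\lambda_1-\lambda_j)}.
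\]
Then $\E\omega<\infty$, and every bounded measurable $\phi(\beta)$ has posterior mean $\E[\omega\phi(\beta)]/\E\omega$.
\end{proposition}

The proof is in Appendix~6. Weighted averages therefore converge by the strong law of large numbers.

\section{Discussion}\label{discussion}

Leonard's normalization factor is, up to a constant, the probability that a proposed slope is feasible for a covariance matrix drawn from the usual noninformative posterior. This reading explains the simplicity of \eqref{closed}. With two variables, feasibility can fail in only three ways. They exclude one another, and each has a Student $t$ probability. With more variables the semidefiniteness condition is nonlinear, and the function $G$ accounts for it. I have not found an elementary expression for $J$ when $m\ge3$.

The cost of a prior that does not look at the data is that it is improper. Theorem~\ref{hyperplane}(c) shows that this cost is unavoidable within Leonard's construction. Theorems~\ref{general}(a) and~\ref{limit}(b) show that the constraints \eqref{region} are strong enough to restore integrability. Some hypothesis like connectedness is needed for the limit. With two variables of population correlation $\rho_0\ne0$, the mass $h(\mathcal F(\Sigma_0))$ equals $\log(1/\rho_0^2)$, which diverges as $\rho_0\to0$.

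None of this identifies a single relation, and the shape of \eqref{limitdensity} is supplied by the prior. Likewise, the coverage in Theorem~\ref{general}(c) is an average and is not a guarantee at each parameter value. It is proved for $\eta\ge m$, which includes \eqref{slopes} only when $m=2$. The examples above are analytical. The variance of the weights in Proposition~\ref{simulation} and the numerical cost of \eqref{J} for large $m$ remain to be studied.

\appendix
\section*{Appendices}

Besides the Wishart density and its standard properties, I use the following facts \citep[Chapters~2, 3 and~7]{muirhead1982}. The letters $c$ and $C$ without arguments denote positive constants that may change from line to line.

\begin{enumerate}
\item[(F1)] Write an $m\times k$ matrix as $A=QT^{1/2}$, with $Q\T Q=I$ and $T\succ0$. Then $\mathrm{d}A=c\abs{T}^{(m-k-1)/2}\dx{T}\dx{Q}$, with $\mathrm{d}Q$ uniform.
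\item[(F2)] On symmetric $k\times k$ matrices, $T\mapsto HTH\T$ has Jacobian $\abs{H}^{k+1}$ and $T\mapsto T^{-1}$ has Jacobian $\abs{T}^{-(k+1)}$. Lebesgue measure has uniform eigenvectors and eigenvalue density $c\prod_{i<j}\abs{t_i-t_j}$.
\item[(F3)] For $a,b>(k-1)/2$, the function $\abs{B}^{a-(k+1)/2}\abs{I-B}^{b-(k+1)/2}$ has integral $\Gamma_k(a)\Gamma_k(b)/\Gamma_k(a+b)$ over $0\prec B\prec I$. Under the corresponding distribution, $\E C_\kappa(BM)=C_\kappa(M)(a)_\kappa/(a+b)_\kappa$. Also $(\tr M)^i=\sum_{\kappa\vdash i}C_\kappa(M)$.
\end{enumerate}
The series in \eqref{Phi} follows from (F3) and the binomial series.

\subsection*{Appendix 1: Propriety and the marginal density}

\emph{Proof of Theorem~\ref{general}(a).} Since $\rank\Psi\le\nu<N$, there are $v_1,\dotsc,v_m\in\mathbb{R}^N$ with $v_i\T v_j=\Psi_{ij}$. The vectors indexed by $\mathcal V$ span a space of dimension $\rank S_{\mathcal V}$. Let $a_j\T$ be row $j$ of $A$, and let $H$ be an $N\times k$ matrix of independent standard normal entries. Writing the $\Nrml(0,\Sigma)$ density as a mixture over true values gives
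\[
f(A,D)=\E\prod_{j=1}^m d_j^{(\eta-N)/2-1}\exp\bigl[-\norm{v_j-Ha_j}^2/(2d_j)\bigr].
\]
The column space $P$ of $H$ is uniformly distributed and independent of $H\T H$. The integral of the $j$th factor over $a_j$ is
\[
c\,\abs{H\T H}^{-1/2}d_j^{-\nu/2-1}\exp[-\dist(v_j,P)^2/(2d_j)].
\]
Integrating next over $d_j$, Tonelli's theorem gives
\begin{equation}\label{mass}
\iint f\dx{A}\dx{D}=c\;\E\bigl[\abs{H\T H}^{-m/2}\bigr]\;\E\Bigl[\prod_{j=1}^m\dist(v_j,P)^{-\nu}\Bigr].
\end{equation}

Put $q=N-k=\nu+\eta$. The determinant $\abs{H\T H}$ is a product of independent chi-square variables with $N,N-1,\dotsc,q+1$ degrees of freedom. The first expectation is therefore finite exactly when $q+1>m$. A similar obstruction for flat priors on factor loadings is noted by \citet{ma2020}.

If some $v_j=0$, the second expectation is infinite and \eqref{rankcondition} fails. Assume that no $v_j$ vanishes. The space of subspaces is compact, so it suffices to decide integrability near each $P_0$. Nearby subspaces are the graphs of small linear maps $T:P_0\to P_0^\perp$, and the uniform distribution has a positive continuous density in $T$. For $v\in P_0$,
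\[
\norm{Tv}/(1+\norm{T})\le\dist(v,P)\le\norm{Tv}.
\]
The lower bound holds because the map $(u,u')\mapsto u'-Tu$ on $P_0\oplus P_0^\perp$ vanishes on $P$ and has norm at most $1+\norm{T}$. The factors with $v_j\notin P_0$ are locally bounded above and below. The question is thus whether
\begin{equation}\label{local}
\prod_{j:\,v_j\in P_0}\norm{Tv_j}^{-\nu}
\end{equation}
is integrable near $T=0$. This is settled by power counting of the kind used by \citet{weinberg1960}.

Suppose $\mathcal V$ violates \eqref{rankcondition}. Its vectors span a space $W$ of dimension $s\le k$, and we may choose $P_0\supset W$. Then \eqref{local} is at least $c\norm{T|_W}^{-\nu\#\mathcal V}$. The restriction $T|_W$ has $qs\le\nu\#\mathcal V$ coordinates, so the integral diverges.

Conversely, assume \eqref{rankcondition}. Divide the neighborhood into finitely many parts according to the order of the numbers $\norm{Tv_j}$ in \eqref{local}. On one part, list the vectors in increasing order of these numbers. Let $b_1,\dotsc,b_s$ be the vectors that are not in the span of their predecessors. Let $n_i$ count the vectors from $b_i$ up to but excluding $b_{i+1}$, or to the end of the list if $i=s$. The first $n_1+\dotsb+n_i$ vectors have rank $i\le k$, so $\nu(n_1+\dotsb+n_i)<qi$.

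The vectors $Tb_i$ are part of a linear coordinate system for $T$. With $t_i=\norm{Tb_i}$, the integral of \eqref{local} over this part is at most
\[
C\int_{0<t_1\le\dotsb\le t_s\le C}\ \prod_{i=1}^st_i^{q-1-\nu n_i}\dx{t}.
\]
After $t_1,\dotsc,t_{i-1}$ have been integrated, the exponent of $t_i$ is $qi-\nu(n_1+\dotsb+n_i)-1>-1$. The integral is finite.

If $S$ is nonsingular, then $\nu\ge m$ and $\rank S_{\mathcal V}=\#\mathcal V$, so both conditions hold.\qed

\medskip
\emph{Proof of Theorem~\ref{general}(b).} Invariance was shown after \eqref{kernel}. Taking $g=\Delta^{-1}$, we may assume $\Psi=R$. By (F1), the density of $L$ is proportional to
\begin{equation}\label{polar}
\iint\abs{T}^{(m-k-1)/2}\abs{D}^{\eta/2-1}\abs{\Sigma}^{-N/2}\exp[-\tfrac12\tr(R\Sigma^{-1})]\dx{T}\dx{D},
\end{equation}
where $\Sigma=QTQ\T+D$. For fixed $D$, put
\[
\Theta=Q\T D^{-1}Q,\qquad U=D^{-1/2}Q\Theta^{-1/2},\qquad B=I-(I+\Theta^{1/2}T\Theta^{1/2})^{-1}.
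\]
Then $U\T U=I$, the matrix $B$ ranges over $0\prec B\prec I$, and
\begin{gather*}
\Sigma^{-1}=D^{-1/2}(I-UBU\T)D^{-1/2},\qquad\abs{\Sigma}=\abs{D}/\abs{I-B},\\
\abs{T}=\frac{\abs{B}}{\abs{\Theta}\,\abs{I-B}},\qquad
\mathrm{d}T=\abs{\Theta}^{-(k+1)/2}\abs{I-B}^{-(k+1)}\dx{B}.
\end{gather*}
The integrand becomes \eqref{beta} multiplied by
\[
\abs{D}^{-(\nu+k)/2-1}\abs{\Theta}^{-m/2}
\exp\bigl[-\tfrac12\tr(D^{-1}R)+\tfrac12\tr(BU\T D^{-1/2}RD^{-1/2}U)\bigr].
\]
Now write $D^{-1}=tX$ with $t>0$ and $x\in\mathcal S$. Since $\tr(XR)=1$, this last expression times $\mathrm{d}D$ is
\[
\abs{X}^{(\nu+k)/2-1}\abs{Q\T XQ}^{-m/2}\,t^{m\nu/2-1}\exp[-\tfrac t2(1-\tr BM_x)]\dx{t}\dx{x}.
\]
Here $M_x=U\T X^{1/2}RX^{1/2}U$ has trace at most 1. Integrating over $t$ and then over $B$ gives \eqref{density}.\qed

\subsection*{Appendix 2: The normalization factor}

Throughout this appendix $k=m-1$ and $\eta=2$, so $N=\nu+m+1$.

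\medskip
\emph{Proof of \eqref{priorSigma} and Theorem~\ref{hyperplane}(b).} Scale $\gamma$ to unit length. By (F1), the prior is proportional to $\abs{\Sigma}^{-(m+1)/2}\dx{T}\dx{D}$ times the uniform measure on hyperplanes. With the orthogonal matrix $O=(Q,\gamma)$, the matrix $O\T\Sigma O$ has leading block $T+Q\T DQ$ and last column $O\T D\gamma$. Hence $(T,D)\mapsto\Sigma$ is a linear bijection onto $\mathcal R_\beta$, and
\[
\mathrm{d}\Sigma=\abs{\gamma_1\dotsm\gamma_m}\dx{T}\dx{D}.
\]
The uniform measure is $c(1+\norm{\beta}^2)^{-m/2}\dx{\beta}$, while
\[
\abs{\gamma_1\dotsm\gamma_m}=(1+\norm{\beta}^2)^{-m/2}\abs{\beta_1\dotsm\beta_k}.
\]
Dividing gives \eqref{priorSigma}. Multiplying by the likelihood and integrating over $\Sigma$ gives \eqref{slopes}. Propriety and invariance follow from Theorem~\ref{general}.\qed

\medskip
This calculation also shows that $K$ is a multiple of \eqref{polar}. The change from $T$ to $B$ is valid for real $\nu$, and the exponent of $\abs{I-B}$ is $(\nu-m+1)/2$. Consequently $K(\beta,\nu_0,\Psi_0)=\infty$ for $\Psi_0\succ0$ and $\nu_0\le m-3$. For $m\ge4$ one cannot let $\nu_0\to0$ through normalized conditional priors, as was stated in Section~\ref{introduction}.

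\medskip
\emph{Proof of Theorem~\ref{hyperplane}(a).} Multiply variable $j$ by $\gamma_j/(\gamma\T\Psi\gamma)^{1/2}$. In \eqref{Jprob}, this replaces $\Psi$ by $V$ and $\gamma$ by the vector of ones. Take as new coordinates the sum of all the variables, followed by the first $k$ variables. This change has determinant $\pm1$, and the two matrices become
\[
\begin{pmatrix}\sigma&\sigma w\T\\ \sigma w&\Sigma_*+\sigma ww\T\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&\hat w\T\\ \hat w&V_*+\hat w\hat w\T\end{pmatrix}.
\]
The first display defines $\sigma>0$, $w\in\mathbb{R}^k$ and $\Sigma_*\succ0$. We have
\[
\abs{\Sigma}=\sigma\abs{\Sigma_*},\qquad
\mathrm{d}\Sigma=\sigma^k\dx{\sigma}\dx{w}\dx{\Sigma_*},\qquad
\tr(V\Sigma^{-1})=\sigma^{-1}+\tr(V_w\Sigma_*^{-1}).
\]
The joint density is therefore proportional to
\begin{equation}\label{blocks}
\sigma^{-(\nu-k)/2-1}e^{-1/(2\sigma)}\;\abs{\Sigma_*}^{-(\nu+k+2)/2}\exp[-\tfrac12\tr(V_w\Sigma_*^{-1})].
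\end{equation}
It follows that $\chi=1/\sigma$, $w$, and $W=V_w^{1/2}\Sigma_*^{-1}V_w^{1/2}$ are independent. Their distributions are $\chi^2_{\nu-k}$, the density \eqref{student} on $\mathbb{R}^k$, and $\W_k(\nu+1,I)$.

The error variances in \eqref{region} are $\sigma w_1,\dotsc,\sigma w_k$ and $\sigma(1-\sum_jw_j)$. They are positive exactly when $w\in\mathcal S$, and then $\diag(w)-ww\T\succ0$. In the coordinates of \eqref{region}, the leading block of $\Sigma-D$ is $\Sigma_*-\sigma[\diag(w)-ww\T]$. It is positive definite exactly when $W\prec\chi Y_w$. This proves \eqref{J} with
\[
G(Y)=\Pr(W\prec\chi Y).
\]

To evaluate $G$, I use the substitution $W=\chi Y^{1/2}(I-B)Y^{1/2}$, as in the classical treatment of the largest Wishart root \citep{constantine1963}. With $a=(\nu+1)/2$,
\[
G(Y)=\frac{\abs{Y}^a}{2^{ka}\Gamma_k(a)}\int_{0\prec B\prec I}\abs{I-B}^{a-(k+1)/2}\,
\E\bigl[\chi^{ka}e^{-\chi\tr[Y(I-B)]/2}\bigr]\dx{B}.
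\]
Since $ka+(\nu-k)/2=m\nu/2$, the expectation equals
\[
2^{ka}\,\frac{\Gamma(m\nu/2)}{\Gamma((\nu-k)/2)}\,(1+\tr Y-\tr BY)^{-m\nu/2}.
\]
The weight $\abs{I-B}^{a-(k+1)/2}$ is \eqref{beta}, and by (F3) its integral is $\Gamma_k(m/2)\Gamma_k(a)/\Gamma_k(N/2)$. This gives \eqref{G}.\qed

\subsection*{Appendix 3: Invariance properties}

\emph{Proof of Theorem~\ref{hyperplane}(c).} By \eqref{Jprob}, $J$ is positive, and it is unchanged when the hyperplane and the data are transformed by the same $g$. It is continuous in $\beta$, being the probability of a fixed cone under an inverted Wishart density whose parameter $V$ is continuous in $\beta$. Propriety therefore makes $h'$ finite on compact sets.

The posterior is proportional to $J\dx{h'}$. Cancelling $J$ in the definition of invariance shows that $g$ carries $h'$ to $\theta(g)h'$ for some constant $\theta(g)>0$. The function $\theta$ is multiplicative, so it equals 1 on permutations and sign changes, which have finite order.

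Fix $t>0$, and consider the $m$ transformations that multiply a single variable by $t$. They are conjugate under permutations, so $\theta$ has a common value on them. Their product is $tI$, which fixes every hyperplane. The common value is therefore 1. Thus $h'$ is invariant under all translations of the multiplicative group $(\mathbb{R}\setminus\{0\})^k$. By uniqueness of Haar measure, it is a multiple of $h$.\qed

\medskip
\emph{Proof of Theorem~\ref{general}(c).} Almost surely $\rank S_{\mathcal V}=\min(\#\mathcal V,\nu)$ for all $\mathcal V$. Since $\#\mathcal V\le m<\nu+\eta$, the conditions of part (a) hold.

The rest is the usual probability matching argument for Haar priors \citep[see][]{severini2002}. Let $Y$ be a $\nu\times m$ matrix of orthonormal contrasts of the observations. Its rows are independent $\Nrml(0,\Sigma)$, $Y\T Y=\Psi$, and \eqref{kernel} is proportional to the prior times the density of $Y$. Give $Z$ its normalized distribution from \eqref{priorZ}, and write $Y=Y_0D^{1/2}$. The pair $(Z,Y_0)$ has a probability distribution that does not involve $\mu$ or $D$. Both $R$ and $\tilde L$ are functions of this pair, and $\Delta=D^{1/2}\Delta_0$ with $\Delta_0$ a function of $Y_0$.

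Choose $\varphi\ge0$ with $\int\varphi(D^{1/2})\abs{D}^{-1}\dx{D}=1$. By scale invariance, $\int\varphi(D^{1/2}\Delta_0)\abs{D}^{-1}\dx{D}=1$ for every $\Delta_0$. Hence
\[
\varphi(\Delta)\,\bigl[\mathbf 1\{\tilde L\in\mathcal C(R)\}-(1-\varepsilon)\bigr]
\]
is absolutely integrable under the joint measure of $(Z,D,Y)$. Integrating first over $D$, with $(Z,Y_0)$ fixed, gives the average coverage minus $1-\varepsilon$. Integrating first over $(Z,D)$, with $Y$ fixed, gives zero.\qed

\subsection*{Appendix 4: Special cases}

\emph{Proof of Theorem~\ref{special}(a).} After scaling and a sign change, $\Psi$ has unit diagonal and off-diagonal entry $\rho$, and $\beta=b>0$. Then $\Sigma\notin\mathcal R_\beta$ exactly when one of the events
\[
\Sigma_{12}\le0,\qquad \Sigma_{12}/\Sigma_{11}\ge b,\qquad \Sigma_{12}/\Sigma_{22}\ge1/b
\]
occurs. The first excludes the other two. The last two together would give $\Sigma_{12}^2\ge\Sigma_{11}\Sigma_{22}$, so they also exclude each other.

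Apply the decomposition \eqref{blocks} directly to the two variables. It shows that $\Sigma_{12}/\Sigma_{11}-\rho$ has density proportional to $(z^2+1-r^2)^{-(\nu+1)/2}$, and hence distribution function $\mathcal T$. By symmetry, so does $\Sigma_{12}/\Sigma_{22}-\rho$. The three events thus have probabilities $1-\mathcal T(\rho)$, $1-\mathcal T(b-\rho)$ and $1-\mathcal T(1/b-\rho)$. This proves \eqref{closed}. Differentiation gives \eqref{derivative}, and the monotonicity follows because $\nu\ge2$.\qed

\medskip
\emph{Proof of Theorem~\ref{special}(b).} Changing signs, assume that all $s_j=1$. By Appendix~2, $\int_{\mathcal S}p_t$ is the probability that every $d_j$ in \eqref{region} is positive. In that event $\Sigma^{-1}D\gamma=\gamma$, and the remaining conditions say that 1 is the largest eigenvalue of $\Sigma^{-1}D$ and is simple. If all entries of $\Sigma^{-1}$ are positive, Perron's theorem shows that this holds exactly when the entries of $\gamma$ have one sign. This step is the classical argument behind the regression bounds \citep{kalman1982,klepper1984}. Consequently
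\[
\abs{J(\beta)-J_t(\beta)}\le\sum_{i<j}\Pr\{(\Sigma^{-1})_{ij}\le0\}.
\]

Up to a positive factor, $(\Sigma^{-1})_{ij}$ is distributed as $\rho_{ij}\norm{z}^2+(1-\rho_{ij}^2)^{1/2}z\T z'$, where $z$ and $z'$ are independent standard normal vectors in $\mathbb{R}^\nu$. Condition on $z$, and use the bound $\frac12e^{-t^2/2}$ for the normal tail beyond $t\ge0$. The probability is at most
\[
\tfrac12\E\exp\Bigl[-\frac{\rho_{ij}^2\norm{z}^2}{2(1-\rho_{ij}^2)}\Bigr]=\tfrac12(1-\rho_{ij}^2)^{\nu/2},
\]
which proves \eqref{bound}.\qed

\subsection*{Appendix 5: The large-sample limit}

Let $\Pi$ be the prior measure of $(A,D)$, and put
\[
\ell_S(\Sigma)=\tfrac12\bigl[\tr(S\Sigma^{-1})-\log\abs{S\Sigma^{-1}}-m\bigr].
\]
The posterior is proportional to $e^{-\nu\ell_S}\dx{\Pi}$. The function $2\ell_S$ is the sum of $\lambda-\log\lambda-1$ over the eigenvalues $\lambda$ of $S\Sigma^{-1}$. It is therefore nonnegative, and small only when $\Sigma$ is near $S$. Given a neighborhood $\mathcal U$ of $\Sigma_0$, there is $\delta>0$ such that $\ell_S\ge\delta$ outside $\mathcal U$ for all large $n$.

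Eventually $\Sigma_0/2\preceq S\preceq2\Sigma_0$. Theorem~\ref{general}(a), with $m$ degrees of freedom and $\Psi=m\Sigma_0/2$, then bounds $\int e^{-m\ell_S}\dx{\Pi}$ uniformly. Hence, for large $n$,
\begin{equation}\label{tail}
\int_{\Sigma\notin\mathcal U}e^{-\nu\ell_S}\dx{\Pi}\le e^{-(\nu-m)\delta}\int e^{-m\ell_S}\dx{\Pi}\le Ce^{-\nu\delta}.
\end{equation}

\medskip
\emph{Proof of Theorem~\ref{limit}(a).} We can choose $\mathcal U$ so that $\Sigma\in\mathcal U$ implies $L\in\mathcal O$. Otherwise there would be a sequence of parameters with $\Sigma\to\Sigma_0$ and $L\notin\mathcal O$. Along a subsequence $AA\T$, $D$ and $L$ would converge, and the limit of $L$ would lie in $\mathcal I\setminus\mathcal O$, which is empty.

On a fixed small neighborhood of a parameter representing $\Sigma_0$, we have $\ell_S\le\delta/2$ for large $n$. The total mass is therefore at least $ce^{-\nu\delta/2}$, and \eqref{tail} completes the proof.\qed

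\medskip
\emph{Proof of Theorem~\ref{limit}(b).} There are three steps.

\emph{The set $\mathcal F(\Sigma_0)$ has positive measure.} Let $e_1$ be the first coordinate vector. Entry $j$ of $(\Sigma_0-D')^{-1}e_1$ is a rational function of the diagonal matrix $D'$. To see that it is not identically zero, take a shortest path from 1 to $j$ in the graph. Set $D'_{ii}=0$ on the path, and let $D'_{ii}\to-\infty$ off it. The entry tends to the corner entry of the inverse of a positive definite tridiagonal matrix whose adjacent off-diagonal entries are nonzero. By the cofactor formula, this corner entry is nonzero.

We can therefore choose $0\prec D'\prec\Sigma_0$ so that $\gamma=(\Sigma_0-D')^{-1}e_1$ has no zero entry. Then $\gamma_1>0$. The Cauchy--Schwarz inequality gives
\[
z_1^2\le\gamma_1\,z\T(\Sigma_0-D')z\qquad(z\in\mathbb{R}^m),
\]
with equality exactly for multiples of $\gamma$. So \eqref{region} holds with $D=D'+e_1e_1\T/\gamma_1$. The open set $\mathcal F(\Sigma_0)$ is nonempty.

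\emph{The sets $\mathcal F(\Sigma)$ have uniformly small tails.} Choose $\mathcal U$ on which $\Sigma_{ii}\le C$ for all $i$, and $\abs{\Sigma_{ij}}\ge c$ on every edge of the graph. For $\Sigma\in\mathcal U$ and $\beta\in\mathcal F(\Sigma)$, we have $0<d_i\le\Sigma_{ii}$, so
\begin{equation}\label{slab}
\abs{(\Sigma\gamma)_i}\le C\abs{\gamma_i}\qquad(i=1,\dotsc,m).
\end{equation}
Up to a constant, $h$ is the image of $\prod_{j=1}^m\mathrm{d}\gamma_j/\abs{\gamma_j}$ on the shell $\frac12<\max_j\abs{\gamma_j}\le1$. Divide the shell into the cells
\[
2^{-a_j-1}<\abs{\gamma_j}\le2^{-a_j}\qquad(j=1,\dotsc,m),
\]
where the $a_j$ are integers with minimum zero. Call $s=\max_ja_j$ the depth of the cell.

A path of at most $m-1$ edges joins an index of exponent $0$ to one of exponent $s$. Some edge $(i,j)$ therefore has $a_i-a_j\ge s/(m-1)$. With the other coordinates fixed, \eqref{slab} confines $\gamma_j$ to an interval of length $C2^{-a_i}$, while $1/\abs{\gamma_j}\le2^{a_j+1}$. The part of $\mathcal F(\Sigma)$ in this cell thus has measure at most $C2^{-s/(m-1)}$.

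There are at most $(s+1)^m$ cells of depth $s$. Let $\mathcal K_t$ be the set of slopes arising from cells of depth at most $t$. It has finite measure, and
\begin{equation}\label{tight}
\sup_{\Sigma\in\mathcal U}h(\mathcal F(\Sigma)\setminus\mathcal K_t)\le C\sum_{s>t}(s+1)^m2^{-s/(m-1)}\longrightarrow0\qquad(t\to\infty).
\end{equation}
In particular, $h(\mathcal F(\Sigma_0))<\infty$.

\emph{The function $J$ converges in $L^1(h)$.} At $\Sigma=\Sigma_0$, each $d_j$ and the leading $k\times k$ minor of $\Sigma-D$ are rational functions of $\beta$. They are positive on $\mathcal F(\Sigma_0)$, so none vanishes identically. For almost every $\beta$ they are all nonzero, and then $\mathbf 1\{\Sigma\in\mathcal R_\beta\}$ is constant near $\Sigma_0$. The distribution in \eqref{Jprob} concentrates at $\Sigma_0$ by the law of large numbers. Hence $J\to\mathbf 1_{\mathcal F(\Sigma_0)}$ almost everywhere. Since $0\le J\le1$, the convergence also holds in $L^1(h)$ on each $\mathcal K_t$.

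The density of $\Sigma$ in \eqref{Jprob} is $c_\nu^{-1}e^{-\nu\ell_S}\abs{\Sigma}^{-(m+1)/2}$. Integrating over a small neighborhood of $\Sigma_0$ shows that $c_\nu\ge ce^{-\nu\delta/2}$ for large $n$. Separate the contributions of $\Sigma\in\mathcal U$ and $\Sigma\notin\mathcal U$. By Tonelli's theorem, \eqref{priorSigma} and \eqref{tail},
\[
\int_{\beta\notin\mathcal K_t}J\dx{h}\le\sup_{\Sigma\in\mathcal U}h(\mathcal F(\Sigma)\setminus\mathcal K_t)+Ce^{-\nu\delta/2}.
\]
Let $n\to\infty$ and then $t\to\infty$. By \eqref{tight}, $J\to\mathbf 1_{\mathcal F(\Sigma_0)}$ in $L^1(h)$. Normalizing gives \eqref{limitdensity}.\qed

\subsection*{Appendix 6: The simulation weights}

\emph{Proof of Proposition~\ref{simulation}.} Write $D=tD_1$ with $\tr D_1=1$. Then $\abs{D}^{-1}\dx{D}=t^{-1}\dx{t}\;h_+(\mathrm{d}D_1)$, where $h_+$ is Haar measure on positive diagonal matrices modulo scalars.

Let $z_2<\dotsb<z_m$ be the nonzero eigenvalues of $ZZ\T$. By (F1) and (F2), under \eqref{priorZ} the eigenvectors of $ZZ\T$ are uniform, and $(t,z)$ has density proportional to
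\[
t^{-1}\prod_{j\ge2}(1+z_j)^{-(m+1)/2}\prod_{2\le i<j}(z_j-z_i).
\]
The matrix $D_1^{-1/2}\Sigma D_1^{-1/2}=t(I+ZZ\T)$ has the same eigenvectors. Its eigenvalues are $t_1=t$ and $t_j=t(1+z_j)$. In these variables the density is
\[
\Bigl(\prod_{j\ge2}z_j\Bigr)^{-1}\prod_{j=1}^mt_j^{-(m+1)/2}\prod_{1\le i<j}(t_j-t_i).
\]
By (F2), the prior on $(\Sigma,D_1)$ is therefore proportional to
\[
\Bigl(\prod_{j\ge2}z_j\Bigr)^{-1}\abs{\Sigma}^{-(m+1)/2}\dx{\Sigma}\;h_+(\mathrm{d}D_1).
\]
Multiplication by the likelihood turns $\abs{\Sigma}^{-(m+1)/2}\dx{\Sigma}$ into a multiple of the stated distribution of $\Lambda=\Sigma^{-1}$.

Given $\Lambda$, parameterize $D_1\propto\diag(X_{jj}/\Lambda_{jj})$. Invariance of $h_+$ gives $h_+(\mathrm{d}D_1)=\abs{X}^{-1}\dx{x}$. Since $\Sigma\gamma=t_1D_1\gamma$, the normal vector is the eigenvector belonging to $\lambda_1$, and $z_j=(\lambda_1-\lambda_j)/\lambda_j$. Finally, $\prod_{j=1}^m\lambda_j=\abs{\Lambda}\abs{X}/\prod_j\Lambda_{jj}$, so
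\[
\abs{X}^{-1}\prod_{j\ge2}z_j^{-1}=\omega.
\]
Thus $\omega$ is proportional to the density of the posterior relative to the distribution of $(\Lambda,x)$. Its mean is finite by Theorem~\ref{general}(a).\qed

\end{document}
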